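# Oracle Inequalities for Arbitrary Estimators and General Norms in the Gaussian White Noise Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask whether the best member of a countable family of estimators can be mimicked in the Gaussian white noise model with known noise level. The members are arbitrary measurable functions of the same data. The loss is the square of any norm whose unit ball is compact under coordinatewise convergence. We prove that some estimator satisfies a nonasymptotic, dimension-free oracle inequality at every signal, provided the oracle risk is measured by a moment of logarithmic order. For norms bounded on $\ell_2$, the leading constant is $1+\varepsilon$ in the Hilbert case and $16+\varepsilon$ in general. For each such norm we also find the optimal remainder for $N$ estimators, up to a factor of order $(\log\log N)^2$. Unbounded norms, such as the supremum norm, are treated through approximating maps, which add a bias term and may enlarge the constant. Higher moments are necessary. For bounded norms, a uniform bound on the oracle moment of order $q>4$ can be matched within a factor $N^{2/q+o(1)}$, plus the remainder. For the Euclidean norm this exponent is sharp, and for $q<4$ no such bound holds even for two estimators. The proof is Bayesian and gives existence, not an algorithm.

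**Key words:** aggregation, oracle inequality, oracle risk, posterior distribution, weak variance.

**2020 Mathematics Subject Classification:** primary 62G05, 62C20; secondary 62C10.

## 1. INTRODUCTION

Let the data $X=(X_1,X_2,\ldots)$ be given by

$$X_i=\theta_i+n^{-1/2}\xi_i,\qquad i\in\mathbb N,\tag{1}$$

with unknown $\theta\in\ell_2$, known $n>0$ and independent standard normal $\xi_i$. Fix a norm $\|\cdot\|$, not necessarily the Euclidean norm $|\cdot|$. For an estimator $T$ and $q\ge2$, put

$$R_q(T,\theta)=\big(E_\theta\|T-\theta\|^q\big)^{2/q},\qquad R=R_2 .$$

Given estimators $T_1,T_2,\ldots$, the oracle approach seeks a single estimator whose risk at every $\theta$ is comparable to $\inf_jR(T_j,\theta)$.

Babenko and Belitser [1] achieved this by Bayesian means for projection estimators and the Euclidean norm. In their Section 4 they point out that the approach rests on an existence question. The family must be rich enough to contain good estimators, but if it is too rich, an estimator that mimics the oracle may not exist. We study this question with no structural assumption on the family and almost none on the norm.

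The known answers are of three kinds.

- *Euclidean loss and structured estimators.* Kneip [10] treated ordered linear smoothers, and Leung and Barron [12] treated projections. For affine estimators see [6], [3], [15]. Bellec [3] asked whether dependence between the estimators and the data raises the price of aggregation, and showed that it does not for affine estimators with bounded operator norms. Bellec and Zhang [4] obtained inequalities for Lipschitz estimators. Baraud, Giraud and Huet [2] allow arbitrary estimators, but their bound includes the cost of approximating each one by linear spaces from a given collection.
- *Other losses and linear or ordered estimators.* These are handled by the methods of Lepski [11] and of Goldenshluger and Lepski [9].
- *Arbitrary estimators built from independent data.* See Nemirovski [13] for the Euclidean norm and Goldenshluger [8] for $L_p$-norms.

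The third approach does not answer our question. Splitting (1) into two independent observations increases the noise level, and the law of each part is singular to every $P_\theta$. The risk of a general $T_j$ in model (1) therefore says nothing about its behavior on the split data.

To state a simple case of our main result, suppose that $\sigma=n^{-1/2}\sup_{|u|\le1}\|u\|$ is finite. The number $\sigma^2$ is the weak variance of the noise; it equals $1/n$ for the Euclidean norm. For any estimators $T_1,T_2,\ldots$ and $\varepsilon\in(0,1)$, there is an estimator $\widehat\theta$ such that

$$R(\widehat\theta,\theta)\le(1+\varepsilon)K_*R_q(T_N,\theta)+C\sigma^2\log(eN)\tag{2}$$

for all $\theta\in\ell_2$, $N$ and $q$ with $q\ge C\log\big(eN(1+R_q(T_N,\theta)/\sigma^2)\big)$. Here $C$ depends only on $\varepsilon$, $K_*=1$ for Hilbert norms, and $K_*=16$ for any norm satisfying the compactness condition of Section 2. For Lipschitz estimators the ordinary risk $R$ can replace $R_q$. For general estimators it cannot: already for the Euclidean norm, $q$ must be at least $4$ and at least of order $\log N$.

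The proof bounds the distance between two posterior draws under an arbitrary finitely supported prior. We shift the data toward one draw, along a functional that norms their difference. Two exponential inequalities then show that distant draws are unlikely, unless all the given estimators often fail.

Section 2 fixes the setting and Section 3 states the results. Section 4 discusses minimax adaptation and examples. Sections 5 and 6 contain the proofs.

## 2. PRELIMINARIES

We write $\langle\cdot,\cdot\rangle$ for the inner product of $\ell_2$ and $I\{\cdot\}$ for indicators. An estimator is a Borel map from $\mathbb R^{\mathbb N}$ to itself. Theorems 1 and 2 also hold, with the same proofs, when (1) has finitely many coordinates.

**The norm.** The function $\|\cdot\|\colon\mathbb R^{\mathbb N}\to[0,\infty]$ is absolutely homogeneous and satisfies the triangle inequality. We assume throughout that its unit ball is compact in the product topology. Examples are weighted $\ell_p$-norms, the $L_p[0,1]$-norms with $1<p\le\infty$ written in a wavelet basis, and all norms in finite dimension. The norm is *Hilbert* if it comes from an inner product on the space where it is finite. The parameter set is $\Theta=\{\theta\in\ell_2\colon\|\theta\|<\infty\}$.

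**Resolution levels.** The weak variance may be infinite. We therefore fix linear maps $\Pi_m$ on $\mathbb R^{\mathbb N}$ and finite numbers $\kappa\ge1$ and $0<\sigma_1\le\sigma_2\le\cdots$ such that

$$\|\Pi_mu\|\le\kappa\|u\|\quad(u\in\mathbb R^{\mathbb N}),\qquad\|\Pi_mu\|\le\sqrt n\,\sigma_m|u|\quad(u\in\ell_2).\tag{3}$$

The bias at level $m$ is $\beta_m(\theta)=\sup_{l\ge m}\|\theta-\Pi_l\theta\|$. We call the norm *bounded* if $\sigma<\infty$. In that case one may take $\Pi_m$ to be the identity, with $\kappa=1$, $\sigma_m=\sigma$ and $\beta_m=0$.

**The oracle.** Let $T_1,T_2,\ldots$ be estimators, with repetitions allowed, and let $N_1\le N_2\le\cdots$ be positive integers. At level $m$ the oracle chooses among the first $N_m$ estimators. Its loss and its risk of order $q$ are

$$Z_m=Z_m(\theta,X)=\min_{j\le N_m}\|T_j(X)-\theta\|^2,\qquad r_{m,q}(\theta)=\big(E_\theta Z_m^{q/2}\big)^{2/q}.$$

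This oracle sees both $\theta$ and $X$, so $r_{m,q}(\theta)\le\min_{j\le N_m}R_q(T_j,\theta)$. Finally, for a number $b>0$, define

$$\mathrm{pen}_m=\sigma_m^2\log\big(eN_m(1+\sigma_m^2/b)\big),\qquad\rho_m(\theta)=b+\beta_m^2(\theta)+\mathrm{pen}_m .$$

The usual choice is $b=\sigma_1^2$.

## 3. MAIN RESULTS

### 3.1. Oracle inequalities for an arbitrary family

For $A>1$, put

$$K_0(A)=\frac{A+1}{A-1}\ \text{ for a Hilbert norm},\qquad K_0(A)=4\Big(\frac{2A+1}{A-1}\Big)^2\ \text{ otherwise}.$$

**Theorem 1.** *In the setting of Section 2, let $A>1$, $K>\kappa^2K_0(A)$ and $b>0$. There is an estimator $\widehat\theta$ such that, for all $\theta\in\Theta$,*

$$R(\widehat\theta,\theta)\le\inf_{m\in\mathbb N,\ v\ge0}\Big\{Kv+C\rho_m(\theta)+C\Big(\frac{N_m}b\Big)^AE_\theta\big[Z_m^{A+1}I\{Z_m>v\}\big]\Big\}.\tag{4}$$

*The constant $C$ depends only on $A$, $K$ and $\kappa$.*

Thus any level $v$ that the oracle loss rarely exceeds is attained up to the factor $K$, although $v$ and $m$ may depend on the unknown signal. Let $K_*=\kappa^2$ for a Hilbert norm and $K_*=16\kappa^2$ otherwise.

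**Corollary 1.** *For $\varepsilon\in(0,1)$ and $b>0$, there is an estimator $\widehat\theta$ such that*

$$R(\widehat\theta,\theta)\le(1+\varepsilon)K_*\,r_{m,q}(\theta)+C\rho_m(\theta)$$

*for all $\theta\in\Theta$, $m$ and $q$ satisfying*

$$q\ge C\log\big(eN_m(1+r_{m,q}(\theta)/b)\big).\tag{5}$$

*The constant $C$ depends only on $\varepsilon$ and $\kappa$.*

Inequality (2) is the case $N_m=m$, $b=\sigma^2$. The next result involves only ordinary risks. When checking its hypothesis, note that the numbers $\sigma_m$ in (3) may always be enlarged.

**Corollary 2.** *Suppose that $\|T_j(x+u)-T_j(x)\|\le\sqrt n\,\sigma_m|u|$ for all $x$, $u\in\ell_2$, $m$ and $j\le N_m$. For $\varepsilon\in(0,1)$ and $b>0$, there is an estimator $\widehat\theta$ such that, for all $\theta\in\Theta$,*

$$R(\widehat\theta,\theta)\le\inf_m\Big\{(1+\varepsilon)K_*\min_{j\le N_m}R(T_j,\theta)+C(\varepsilon,\kappa)\rho_m(\theta)\Big\}.$$

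**Remark 1.** The estimator $\widehat\theta$ depends on the maps $T_j$, not only on their values at $X$, and it need not belong to the family. For a finite family, the member $T_{\widehat N}$ closest to $\widehat\theta$ gives a selection rule, since $\|T_{\widehat N}-\theta\|\le2\|\widehat\theta-\theta\|+\min_j\|T_j-\theta\|$.

### 3.2. The optimal remainder and the necessary moments

Let the norm be bounded and let the family have $N\ge2$ members. Write $Z=\min_{j\le N}\|T_j-\theta\|^2$ and

$$\mathcal F=\{\phi\in\ell_2\colon\langle\phi,u\rangle\le\|u\|\text{ for all }u\in\ell_2\},\qquad W_N=\frac1n\sup_{\phi_1,\ldots,\phi_N\in\mathcal F}E\max_{j\le N}\langle\phi_j,\xi\rangle^2 .$$

One always has $W_N\le C\sigma^2\log N$. The next theorem shows that $W_N$ is nearly the exact remainder for each individual norm.

**Theorem 2.** *Let the norm be bounded.*

(i) *For $A>1$ and $b\ge W_N$, there is an estimator $\widehat\theta$ such that, for all $\theta\in\ell_2$,*

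$$R(\widehat\theta,\theta)\le C(A)\inf_{v\ge0}\Big\{v+b+(N/b)^AE_\theta\big[Z^{A+1}I\{Z>v\}\big]\Big\}.\tag{6}$$

*In particular, for $q>4$, $\alpha>2/q$ and $r\ge0$, there is an estimator $\widehat\theta$, depending on $r$, such that*

$$R(\widehat\theta,\theta)\le C(q,\alpha)\big(N^\alpha r+W_N\big)\quad\text{whenever }(E_\theta Z^{q/2})^{2/q}\le r.\tag{7}$$

(ii) *There is a set of at most $N$ points of $\ell_2$ whose minimax risk is at least $cW_N/(\log\log8N)^2$, where $c>0$ is an absolute constant.*

If the points in (ii) are used as constant estimators, then $Z=0$ on that set. So (ii) bounds from below the remainder of any oracle inequality. The last theorem shows that the exponent of $N$ and the threshold $q=4$ in (7) are sharp.

**Theorem 3.** *Let the norm be Euclidean and let $B>0$ be arbitrary.*

(i) *For every $q\in[2,4)$, there are two estimators and a finite set $\Theta_0$ such that $\min_jR_q(T_j,\theta)\le1/n$ on $\Theta_0$, while every estimator satisfies $\max_{\Theta_0}R(\widehat\theta,\theta)\ge B/n$.*

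(ii) *For every $s\in(0,1)$ there is $c(s)>0$ with the following property. For all $q\ge2$ and $N\ge2$, there are $N$ estimators, a finite set $\Theta_0$ and $r\ge B/n$ such that $\min_jR_q(T_j,\theta)\le r$ on $\Theta_0$, while every estimator satisfies $\max_{\Theta_0}R(\widehat\theta,\theta)\ge c(s)N^{2s/q}r$.*

**Remark 2.** By (i), no universal constants give $R(\widehat\theta,\theta)\le C_1\min_{j=1,2}R(T_j,\theta)+C_2/n$. By (ii), a bounded leading constant requires $q$ of order at least $\log N$, as in (5). We do not settle the case $q=4$, the optimality of the constant $16$, or whether the term $r_{m,q}(\theta)/b$ is needed in (5).

## 4. MINIMAX ADAPTATION AND EXAMPLES

It is explained in [1] that an oracle inequality gives adaptation over every scale of classes for which the family contains minimax estimators. Corollary 1 lets us start from the classes and choose the family afterwards.

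Let the norm be bounded and let $\Theta_1,\Theta_2,\ldots$ be any subsets of $\ell_2$. Suppose that some estimator $T_j$ satisfies $R_{q_j}(T_j,\theta)\le r_j$ on $\Theta_j$, where $q_j\ge C\log(ej(1+r_j/\sigma^2))$. By (2), a single estimator satisfies

$$\sup_{\theta\in\Theta_j}R(\widehat\theta,\theta)\le(1+\varepsilon)K_*r_j+C\sigma^2\log(ej)\qquad\text{for all }j .$$

The classes need not be convex, bounded or nested. For a Hilbert norm, even the constant in $r_j$ is nearly preserved when $r_j$ is large compared with $\sigma^2\log(ej)$.

We now give two examples with unbounded norms.

**$L_p$-norms.** Let $\theta$ be the sequence of Haar coefficients of a function on $[0,1]$, with the $L_p$-norm, $2<p\le\infty$. Let $\Pi_m$ keep the first $2^m$ coefficients. Then (3) holds with $\kappa=1$ and $\sigma_m^2=2^{m(1-2/p)}/n$. For $b=1/n$ and $\log N_m=O(m)$,

$$\rho_m(\theta)\le\beta_m^2(\theta)+C\,m\,2^{m(1-2/p)}/n .$$

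For $p<\infty$, the last term is of smaller order than the stochastic error $2^m/n$ of the projection estimator $\Pi_mX$. For $p=\infty$, both are of order $m2^m/n$. If $T_1,\ldots,T_{N_m}$ take values in the range of $\Pi_m$, then $\beta_m^2(\theta)\le4Z_m$, so the bias term affects only the leading constant.

**Ill-posed problems.** Let $\|u\|^2=\sum_ia_i^2u_i^2$ with $0<a_i\uparrow\infty$, and let $\Pi_m$ keep the first $m$ coordinates. Then $\kappa=K_*=1$ and $\sigma_m^2=a_m^2/n$. Apart from its logarithmic factor, $\mathrm{pen}_m$ is the variance of a single coordinate. The variance of $\Pi_mX$ is the whole sum $\sum_{i\le m}a_i^2/n$.

## 5. TECHNICAL RESULTS

From now on $n=1$. The general case follows by multiplying data, signals and estimators by $\sqrt n$ and dividing the norm by $\sqrt n$. In Lemmas 1–3, $\|\cdot\|$ may be any Borel seminorm with values in $[0,\infty]$ that satisfies (3); compactness is not used.

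Let $\pi$ be a prior with finite support $F\subset\Theta$. The posterior is

$$G_x(t)\propto\pi(t)\exp\{\langle t,x\rangle-|t|^2/2\},\qquad t\in F .$$

For $u\in\ell_2$, the series $\langle u,x\rangle$ converges on a linear space of full measure that contains $\ell_2$. Only countably many such series occur below, and $x$ is always taken in their common domain.

The first lemma bounds a sum of posterior probabilities, each evaluated at its own shift of the data. It is related in spirit to bounds for the Wills functional [16].

**Lemma 1.** *Let $\emptyset\ne F'\subseteq F$, $z\colon F'\to\ell_2$ and $g\colon F'\to\mathbb R$. There is a probability $\nu$ on $F'$ such that*

$$\log\sum_{t\in F'}G_{x+z(t)}(t)e^{-g(t)}\le\frac12\sum_{t,t'}\nu(t)\nu(t')\langle z(t)-z(t'),t-t'\rangle-\sum_t\nu(t)g(t).$$

*Proof.* We have $G_{x+u}(t)=G_x(t)e^{\langle u,t\rangle-\psi(u)}$ with a convex function $\psi$. Denote the sum on the left by $\Sigma$, let $\nu$ be proportional to its terms, and put $\bar z=\sum_t\nu(t)z(t)$. Then

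$$\begin{aligned}\log\Sigma+\sum_t\nu(t)g(t)&=\sum_t\nu(t)\log\frac{G_{x+z(t)}(t)}{\nu(t)}\\&=\sum_t\nu(t)\log\frac{G_{x+\bar z}(t)}{\nu(t)}+\Big[\psi(\bar z)-\sum_t\nu(t)\psi(z(t))\Big]+\sum_t\nu(t)\langle z(t)-\bar z,t\rangle .\end{aligned}$$

The first two terms are nonpositive by Jensen's inequality. The third equals the first term on the right in the statement. □

Let $\theta\sim\pi$, let $X\sim P_\theta$ given $\theta$, and let $\theta'\sim G_X$ given $(\theta,X)$. We write $P$ and $E$ for this joint law. Given $X$, the variables $\theta$ and $\theta'$ are independent draws from $G_X$, so exchanging them preserves the law. This standard symmetry is often called the Nishimori identity.

Fix a level $m$ and put $p(u)=\|\Pi_mu\|$, a continuous seminorm on $\ell_2$. By the Hahn–Banach theorem there is an odd map $J\colon\ell_2\to\ell_2$ with

$$\langle J(u),u\rangle=p(u)^2,\qquad|\langle J(u),w\rangle|\le p(u)p(w).\tag{8}$$

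It follows that $|J(u)|\le\sigma_mp(u)$ and

$$\langle J(u)-J(w),u-w\rangle\ge(p(u)-p(w))^2\ge0.\tag{9}$$

In the Hilbert case $J$ is linear, and the left side of (9) equals $p(u-w)^2$. For $h\ge0$, define

$$U=\langle J(\theta'-\theta),X-\theta\rangle,\qquad U'=\langle J(\theta-\theta'),X-\theta'\rangle,\qquad Q=p(\theta-\theta')^2,$$

$$\zeta=hJ(\theta-\theta'),\qquad Y=X+\zeta .$$

Since $J$ is odd,

$$U+U'=Q.\tag{10}$$

Let $(\tau,\omega)=(0,\kappa^2)$ in the Hilbert case. Otherwise let $\tau>0$ be arbitrary and $\omega=\kappa^2/\tau$.

The next lemma is the main tool. Perturbing a Gibbs measure by its own samples is also the idea behind Panchenko's invariance principle for spin glasses [14]; no result from that theory is used here.

**Lemma 2.** *For every estimator $T$, every $D>0$ and every measurable $f\ge0$,*

$$E\Big[\exp\big\{hU-|\zeta|^2/2-h\omega\|T(Y)-\theta'\|^2\big\}I\{Q\le D\}\Big]\le e^{h\tau D},\tag{11}$$

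$$E\Big[\exp\big\{-hU'-|\zeta|^2/2\big\}f(\theta',Y)\Big]\le Ef(\theta,X).\tag{12}$$

*The exponential in (11) is read as zero when the norm is infinite.*

*Proof.* For fixed $s,u\in\ell_2$ and measurable $H\ge0$, the Cameron–Martin formula states that

$$E_s\big[H(X+u)e^{-\langle u,X-s\rangle-|u|^2/2}\big]=E_sH(X).\tag{13}$$

Condition on $\theta=s$. For each value $t$ of $\theta'$, apply (13) with $u=hJ(s-t)$. The conditional expectation in (11) becomes

$$E_s\sum_{t\colon p(t-s)^2\le D}G_{X+hJ(t-s)}(t)\,e^{-h\omega\|T(X)-t\|^2}.$$

Put $c=T(X)$, discard the zero terms, and apply Lemma 1 with $z(t)=hJ(t-s)$ and $g(t)=h\omega\|t-c\|^2$. It remains to check that

$$\frac12\sum_{t,t'}\nu(t)\nu(t')\langle J(t-s)-J(t'-s),t-t'\rangle\le\tau D+\omega\sum_t\nu(t)\|t-c\|^2.\tag{14}$$

In the Hilbert case the left side is the variance of $\Pi_mt$ under $\nu$. This is at most $\sum_t\nu(t)\|\Pi_m(t-c)\|^2$, and (3) gives (14). In general, (8) and (3) bound the left side by

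$$\sqrt D\sum_{t,t'}\nu(t)\nu(t')p(t-t')\le2\kappa\sqrt D\sum_t\nu(t)\|t-c\|,$$

and (14) follows from $2\kappa\sqrt D\,y\le\tau D+\omega y^2$. This proves (11).

For (12), condition on $\theta'=t$. By symmetry, $X\sim P_t$ and $\theta\sim G_X$. Applying (13) under $P_t$ turns the conditional expectation into

$$E_t\Big[f(t,X)\sum_{s\in F}G_{X-hJ(s-t)}(s)\Big].$$

By Lemma 1 with $g=0$ and by (9), the sum is at most one. □

Denote the expression in braces in (4) by $\Gamma(\theta;m,v)$.

**Lemma 3.** *Let $A,K,b$ be as in Theorem 1. If the constant $C=C(A,K,\kappa)$ in $\Gamma$ is large enough, then for all maps $m\colon F\to\mathbb N$ and $v\colon F\to[0,\infty)$,*

$$\chi\,E\|\theta-\theta'\|^2\le E\,\Gamma(\theta;m(\theta),v(\theta)),$$

*where $\chi=1/2$ in the Hilbert case and $\chi=1$ otherwise.*

*Proof.* We may assume that the right side is finite. Write $S=\|\theta-\theta'\|^2$, $v=v(\theta)$, $\rho=\rho_{m(\theta)}(\theta)$ and $Z=Z_{m(\theta)}(\theta,X)$. Let $v'$ and $\rho'$ be the corresponding quantities for $\theta'$.

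*Step 1: constants.* In the Hilbert case put $\eta=\kappa^2/K$. Otherwise put $\eta=2\kappa/\sqrt K$ and $\tau=\eta/2$. In both cases $2\chi\omega/\eta=K$, and the assumption on $K$ says that

$$1+\eta<A(1-\eta-2\tau).$$

In particular $\eta<1$ and $\tau<1/2$. Choose $\gamma\in(0,1/3)$ so small that

$$a=\frac{1+\gamma}{1-\eta-2\tau-8\gamma}>0,\qquad a(1+\eta+5\gamma)\le A.\tag{15}$$

Let $C_0\ge1$ be a large constant depending only on $a$ and $\gamma$, and define

$$\mathcal E=\{S>\omega(v+v')/\eta+C_0(\rho+\rho')\}.$$

Then

$$\chi ES\le K\,Ev+2C_0E\rho+E[S\,I\{\mathcal E\}].\tag{16}$$

*Step 2: slices.* Put $s_k=b(1+\gamma)^k$ and $\mathcal E_k=\mathcal E\cap\{s_k<S\le s_{k+1}\}$ for $k\ge0$. These events partition $\mathcal E$. Fix $k$ with $\mathcal E_k\neq\emptyset$. Let $m_k$ be the largest of the levels $m(t)$, $t\in F$, for which $C_0\,\mathrm{pen}_{m(t)}\le2s_k$. Define $J,U,U',Q$ at level $m_k$.

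On $\mathcal E_k$, both $m(\theta)$ and $m(\theta')$ are at most $m_k$. Hence

$$|\sqrt Q-\sqrt S|\le\beta_{m(\theta)}(\theta)+\beta_{m(\theta')}(\theta')\le\sqrt{2S/C_0}.$$

For large $C_0$ we therefore have, on $\mathcal E_k$,

$$(1-\gamma)s_k\le Q\le(1+3\gamma)s_k,\qquad\omega(v+v')\le(\eta+\gamma)s_k.\tag{17}$$

Let $\bar N(t)$ be the smallest of the numbers $1,2,4,\ldots$ that is at least $N_{m(t)}$. For $N\in\{1,2,4,\ldots\}$, put

$$\mathcal E_{k,N}=\mathcal E_k\cap\{U-\omega v'\ge U'-\omega v\}\cap\{\bar N(\theta')=N\}.$$

Exchanging $\theta$ and $\theta'$ preserves $\mathcal E_k$ and reverses the inequality in this definition. Thus

$$P(\mathcal E_k)\le2\sum_NP(\mathcal E_{k,N}).\tag{18}$$

By (10) and (17), on $\mathcal E_{k,N}$ we have

$$U-\omega v'\ge\frac{s_k}2(1-\eta-2\gamma),\qquad U'\le\frac{s_k}2(1+\eta+4\gamma).\tag{19}$$

*Step 3: the shift.* For a nonempty $\mathcal E_{k,N}$, take

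$$\Lambda=\log(Ns_k/b),\qquad h=2a\Lambda/s_k .$$

Put $y=s_k/\sigma_{m_k}^2$. Then $y\ge C_0/2$, because $\sigma_{m_k}^2\le\mathrm{pen}_{m_k}$. Since $N\le2N_{m_k}$,

$$\frac{\sigma_{m_k}^2\Lambda}{s_k}\le\frac{\mathrm{pen}_{m_k}}{s_k}+\frac{\log y}y\le\frac2{C_0}+\sqrt{\frac2{C_0}} .$$

Thus $h\sigma_{m_k}^2\le\gamma/2$ for large $C_0$. As $Q\le2s_k$ on $\mathcal E_{k,N}$, we obtain there

$$|\zeta|^2/2\le h^2\sigma_{m_k}^2s_k\le\gamma hs_k/2.\tag{20}$$

*Step 4: two cases.* Let $\mathcal G$ be the event that

$$\min_{j\le N}\|T_j(Y)-\theta'\|^2\le v'+\gamma s_k/\omega ,$$

and take $D=(1+3\gamma)s_k$. On $\mathcal E_{k,N}\cap\mathcal G$, relations (19) and (20) show that, for some $j\le N$,

$$hU-\frac{|\zeta|^2}2-h\omega\|T_j(Y)-\theta'\|^2-h\tau D\ge\frac{hs_k}2(1-\eta-2\tau-8\gamma)=(1+\gamma)\Lambda .$$

By (11), Markov's inequality and a union bound,

$$P(\mathcal E_{k,N}\cap\mathcal G)\le Ne^{-(1+\gamma)\Lambda}=N^{-\gamma}(b/s_k)^{1+\gamma}.\tag{21}$$

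On $\mathcal E_{k,N}$, relations (15), (19) and (20) also give $hU'+|\zeta|^2/2\le A\Lambda$. Apply (12) with

$$f(t,x)=I\{\bar N(t)=N,\ Z_{m(t)}(t,x)>v(t)+\gamma s_k/\omega\}.$$

Since $f(\theta',Y)=1$ on $\mathcal E_{k,N}\setminus\mathcal G$, we get

$$P(\mathcal E_{k,N}\setminus\mathcal G)\le(Ns_k/b)^AP\big(\bar N(\theta)=N,\ Z>v+\gamma s_k/\omega\big).\tag{22}$$

*Step 5: summation.* By (18), $E[S\,I\{\mathcal E\}]\le4\sum_{k,N}s_kP(\mathcal E_{k,N})$. The terms (21) contribute at most

$$4b\sum_{k\ge0}(1+\gamma)^{-k\gamma}\sum_{l\ge0}2^{-l\gamma}\le Cb .$$

For the terms (22), note that the sum of $s_k^{A+1}$ over all $k$ with $s_k<\omega Z/\gamma$ is at most $CZ^{A+1}$. Since $\bar N(\theta)\le2N_{m(\theta)}$, these terms contribute at most

$$C\,E\big[(N_{m(\theta)}/b)^AZ^{A+1}I\{Z>v\}\big].$$

Inserting both bounds in (16) proves the lemma. □

The last lemma is a form of Wald's minimax theorem [17].

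**Lemma 4.** *Let the norm be as in Section 2 and let $\varrho\colon\Theta\to[0,\infty]$. Suppose that*

$$\inf_T\sum_t\pi(t)R(T,t)\le\sum_t\pi(t)\varrho(t)$$

*for every finitely supported prior $\pi$ on $\Theta$. Then some estimator satisfies $R(\widehat\theta,\theta)\le\varrho(\theta)$ for all $\theta\in\Theta$.*

*Proof.* We may assume that $\varrho(\theta_*)<\infty$ for some $\theta_*$. Let $F\subset\{\varrho<\infty\}$ be finite. The vectors in $\mathbb R^F$ that dominate the risk of some estimator form a nonempty convex set, which is closed under increasing coordinates. If $\varrho|_F$ were outside its closure, a separating hyperplane would give a prior violating the hypothesis. So for each $\delta>0$, some estimator has risk at most $\varrho+\delta$ on $F$.

By compactness of the unit ball, there are $a_i>0$ with $|u_i|\le a_i\|u\|$. Let $\mathbb H$ be the Hilbert space with squared norm $\sum_i2^{-i}a_i^{-2}u_i^2$, which is at most $\|u\|^2$. All the laws $P_\theta$ are equivalent, so the sets

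$$\mathcal K_{\theta,\delta}=\{T\in L_2(P_{\theta_*};\mathbb H)\colon R(T,\theta)\le\varrho(\theta)+\delta\}$$

are well defined. They are convex. They are closed by Fatou's lemma along an almost surely convergent subsequence, because $\|\cdot\|$ is lower semicontinuous. Hence they are weakly closed.

The set $\mathcal K_{\theta_*,1}$ is bounded and thus weakly compact. By the first paragraph, applied to sets $F$ containing $\theta_*$, the sets $\mathcal K_{\theta,\delta}$ have the finite intersection property. Any element of their intersection is the required estimator. □

## 6. PROOFS OF THE THEOREMS

**Proof of Theorem 1.** Let $\varrho(\theta)$ be the right side of (4), and let $\pi$ have finite support. The Bayes risk of the posterior mean is at most $E\|\theta-\theta'\|^2$ by Jensen's inequality. In the Hilbert case it equals half of this quantity. Apply Lemma 3 with pairs $(m(t),v(t))$ that approach the infimum in (4). This bounds the Bayes risk by $E\varrho(\theta)$, and Lemma 4 completes the proof. □

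We shall use the elementary bound

$$E\big[Z^{A+1}I\{Z>v\}\big]\le v^{A+1-q/2}EZ^{q/2},\qquad v>0,\quad q/2\ge A+1.\tag{23}$$

**Proof of Corollary 1.** As $A\to\infty$, $\kappa^2K_0(A)\to K_*$. Fix $A$ so that Theorem 1 applies with $K=\sqrt{1+\varepsilon}\,K_*$, and take $v=\sqrt{1+\varepsilon}\,r_{m,q}(\theta)$. If $v=0$, the last term of (4) vanishes. Otherwise (23) bounds it by

$$Cb\,N_m^A(v/b)^{A+1}(1+\varepsilon)^{-q/4}.$$

This is at most $Cb$ when (5) holds with a large enough constant. □

**Proof of Corollary 2.** Fix $\theta$, $m$ and $j\le N_m$ with $R=R(T_j,\theta)<\infty$. The variable $\|T_j-\theta\|$ is a $\sigma_m$-Lipschitz function of the noise. Gaussian concentration [5] gives

$$P_\theta\big(\|T_j-\theta\|>\sqrt R+\sigma_mx\big)\le e^{-x^2/2},\qquad x>0.$$

(The finite-dimensional inequality extends to (1) by conditioning on the first coordinates and using martingale convergence.) Hence $r_{m,q}(\theta)^{1/2}\le\sqrt R+c_0\sigma_m\sqrt q$ with an absolute constant $c_0$. Take

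$$q=C'\big[\mathrm{pen}_m/\sigma_m^2+\log(1+R/\sigma_m^2)\big].$$

For an absolute constant $c_1$ we have

$$1+r_{m,q}(\theta)/b\le c_1q\,(1+\sigma_m^2/b)(1+R/\sigma_m^2).$$

The right side of (5) is therefore at most $(C/C')q+C\log(c_1q)$. Since $q\ge C'$, this is at most $q$ for large $C'$, and Corollary 1 applies. Finally,

$$\sigma_m^2\log(1+R/\sigma_m^2)\le\sigma_m\sqrt R\le\delta R+\sigma_m^2/\delta$$

for every $\delta>0$. With a small $\delta$, this yields $r_{m,q}(\theta)\le(1+\varepsilon)R+C''\mathrm{pen}_m$. Replacing $\varepsilon$ by $\varepsilon/3$ gives the claim. □

**Proof of Theorem 2.** By the Hahn–Banach theorem, $\|u\|=\sup_{\phi\in\mathcal F}\langle\phi,u\rangle$ on $\ell_2$. For $k\ge0$, let $e_k>0$ be the supremum of those $\delta$ for which $\mathcal F$ contains $2^{2^k}$ points at mutual Euclidean distances at least $\delta$. In particular $e_0=2\sigma$. A maximal $2e_k$-separated set $\mathcal F_k\subset\mathcal F$ has fewer than $2^{2^k}$ points and is a $2e_k$-net.

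Put $l=\lfloor\log_2\log_2N\rfloor$ and $\psi_k=2^{k/2}e_k$. Then

$$c\max_{k\le l}\psi_k\le\sqrt{W_N}\le C\sum_{k\le l}\psi_k.\tag{24}$$

The first inequality is Sudakov's bound $E\max_{j\le M}\langle\phi_j,\xi\rangle\ge c\delta\sqrt{\log M}$ for $\delta$-separated points. For the second, chain $\phi_1,\ldots,\phi_N$ along the nets $\mathcal F_0,\ldots,\mathcal F_l$. At each step, use that the largest absolute value of $M$ centered normal variables with variances at most $\delta^2$ has $L_2$-norm at most $C\delta\sqrt{\log2M}$. Both facts can be found in [5].

(i) Define the seminorm

$$\|u\|'=\inf_{w\in\ell_2}\{\|u-w\|+e_l|w|\}.$$

It is Borel, since the infimum may be taken over a countable dense set. It satisfies $\|u\|'\le\|u\|$ and $\|u\|'\le e_l|u|$.

Each $\phi\in\mathcal F$ differs from a point of $\mathcal F_l$ by an element of $2\mathcal F$ of length at most $2e_l$. Hence, for $u\in\ell_2$,

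$$\|u\|\le g(u)+2\|u\|',\qquad g(u)=\max_{\phi\in\mathcal F_l}|\langle\phi,u\rangle| .$$

Under any finitely supported prior, both $X-\theta$ and $X-\theta'$ have the law of $\xi$. Therefore $Eg(\theta-\theta')^2\le4W_N$.

Now apply Lemma 3 to $\|\cdot\|'$, with $\Pi_m$ the identity, $\sigma_m=e_l$ and $N_m=N$. By (24), $e_l^2\log(eN)\le CW_N\le Cb$, so $\rho_m\le Cb$. The oracle loss for $\|\cdot\|'$ is at most $Z$. Thus $E\|\theta-\theta'\|^2$ is at most the prior mean of the right side of (6), and Lemma 4 gives (6).

For (7), choose $A=\min\{q/2-1,\alpha q/2\}>1$ and $v=b=N^\alpha r+W_N$. By (23), the last term in (6) is at most $bN^A(r/b)^{q/2}\le b$.

(ii) Let $k\le l$ maximize $\psi_k$. By (24), it suffices to find at most $N$ points whose minimax risk is at least $c\psi_k^2$.

If $k\le2$, then $\psi_k\le4\sigma$. Take the points $0$ and $u$, where $|u|=1$ and $\|u\|\ge\sigma/2$. Every test between them has average error probability above $1/4$, which gives the claim.

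If $k\ge3$, then $e_{k-1}\le\sqrt2\,e_k$ by the choice of $k$. Take $2^{2^k}\le N$ points of $\mathcal F$ that are $e_k/2$-separated. Some ball of radius $3e_k$ centered in $\mathcal F_{k-1}$ contains $M\ge2^{2^{k-1}}\ge16$ of them, say $\phi_1,\ldots,\phi_M$. Put $\theta^{(j)}=\lambda\phi_j$ with $\lambda=2^{k/2}/(12e_k)$.

The Kullback–Leibler divergences between the corresponding laws are at most $18\lambda^2e_k^2\le\frac12\log M$. By Fano's inequality, every test has average error probability at least $1-(\frac12\log M+\log2)/\log M\ge1/4$. Since $(\phi_i-\phi_j)/2\in\mathcal F$, for $i\neq j$ we have

$$\|\theta^{(i)}-\theta^{(j)}\|\ge\lambda|\phi_i-\phi_j|^2/2\ge\psi_k/96 .$$

The minimax risk is therefore at least $c\psi_k^2$. □

**Proof of Theorem 3.** Let $D\ge2$ and $\Theta_0=\{0,D\}^d$, placed in the first $d$ coordinates. Distances to $X$ below refer to these coordinates. For $\theta\in\Theta_0$ and $V\subseteq\{1,\ldots,d\}$, let $\theta^V$ be $\theta$ with the coordinates in $V$ switched. Under $P_\theta$,

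$$\tfrac12\big(|X-\theta^V|^2-|X-\theta|^2\big)=\sum_{i\in V}u_i ,$$

where the $u_i$ are independent $\mathcal N(D^2/2,D^2)$ variables.

Let $f$ be their density, let $\varphi$ be the standard normal density, and put $\mu_d=d\varphi(D/2)/D$. Direct calculation gives $d\cdot f(u)\le\mu_de^{u/2}$. The bound $\int_x^\infty\varphi\ge x\varphi(x)/(1+x^2)$ gives $d\cdot P(u_1<0)\ge\mu_d$.

Given $\mu\ge\varphi(D/2)/D$, choose $d$ with $\mu/2\le\mu_d\le\mu$. Then

$$d\cdot f(u)\le\mu e^{u/2},\qquad\inf_{\widehat\theta}\max_{\Theta_0}R(\widehat\theta,\theta)\ge\mu D^2/8.\tag{25}$$

To see the second bound, round each coordinate of $\widehat\theta$ to $\{0,D\}$. Under the uniform prior, each rounded coordinate is wrong with probability at least $P(u_1<0)$. Each wrong coordinate contributes at least $D^2/4$ to the loss of $\widehat\theta$.

(i) Split $\Theta_0$ into two classes by the parity of the number of nonzero coordinates. Let $T_1$ and $T_2$ be the least squares estimators over these classes. The estimator for the class of $\theta$ equals $\theta^V$, where $V$ minimizes $\sum_{i\in V}u_i$ among sets of even size.

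If $V\ne\emptyset$, the two smallest $u_i$ have a nonpositive sum. Let $\mu\le1$ and $y=2\log(1/\mu)$. Distinguishing whether the smallest $u_i$ is below $-y$, we get from (25)

$$P(V\ne\emptyset)\le\mu\int_{-\infty}^{-y}e^{u/2}du+\mu^2\int_{-y}^0\int_{-\infty}^{-u}e^{(u+w)/2}\,dw\,du=2\mu^2(1+y).$$

Let $L$ be the number of negative $u_i$. Almost surely $\#V\le L+1$, since otherwise two positive terms could be removed from the sum. By (25), $EL(L-1)\le4\mu^2$. Hence

$$E(\#V)^2\le4P(V\ne\emptyset)+5EL(L-1)\le C\mu^2\log(e/\mu).$$

Take $\mu=D^{-2}\log D$ and let $D\to\infty$. For $q<4$, uniformly in $\theta\in\Theta_0$,

$$E_\theta|\theta^V-\theta|^q\le D^qE(\#V)^2\le CD^{q-4}\log^3D\to0 .$$

The lower bound in (25) equals $(\log D)/8$ and tends to infinity. This proves (i).

(ii) We use Gallager's random coding argument [7]. Identify $\Theta_0$ with $\mathbb F_2^d$, put $l=\lfloor\log_2N\rfloor$, and let $H$ be a uniformly random $l\times d$ matrix over $\mathbb F_2$. Its kernel has at most $N$ cosets. Let the $T_j$ be the least squares estimators over these cosets.

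The estimator for the coset of $\theta$ equals $\theta^V$, where $V$ minimizes $\sum_{i\in V}u_i$ subject to $H\mathbf 1_V=0$. This minimum is nonpositive. With $\lambda=1/(1+s)$, it follows that

$$e^{s\#V}I\{V\ne\emptyset\}\le\Big(\sum_{V'\ne\emptyset}I\{H\mathbf 1_{V'}=0\}\prod_{i\in V'}e^{1-\lambda u_i}\Big)^s .$$

Each indicator in the sum has mean $2^{-l}$. Average first over $H$, using Jensen's inequality, and then over the noise. By (25),

$$E\big[e^{s\#V}I\{V\ne\emptyset\}\big]\le2^{-ls}\big(E(1+e^{1-\lambda u_1})^s\big)^d\le2N^{-s}e^{\mu c_s},$$

where

$$c_s=\int_{\mathbb R}\big((1+e^{1-\lambda u})^s-1\big)e^{u/2}\,du .$$

This integral is finite because $s\lambda<1/2<\lambda$.

Fix a matrix $H$ for which the expectation over the noise obeys the same bound. The law of $V$ does not depend on $\theta$. Take $\mu=q$ and use $x^{q/2}\le(q/2s)^{q/2}e^{sx}$ for $x\geq0$. Then, on $\Theta_0$,

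$$\min_jR_q(T_j,\theta)\le r,\qquad r=s^{-1}e^{2c_s}qD^2N^{-2s/q}.$$

By (25), the minimax risk is at least $qD^2/8=\frac18se^{-2c_s}N^{2s/q}r$. Choosing $D$ large makes $r\ge B$. □
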